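# Near-Optimal Regret of Self-Correcting Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration in linear bandits pays a factor $\sqrt d$ because the data are collected adaptively. We show that an ensemble of $O(\log T)$ models removes this factor whenever the environment does not observe the reward noise. As in ensemble sampling, each model is fitted to perturbed rewards, but the perturbations are learned from disagreements between models. With $K$ arms per round, dimension $d$ and horizon $T$, the algorithm has regret $\tilde O(\sqrt{dT\log K})$ against an adversary that knows the true parameter and adapts the arm sets to all past actions. This is the minimax rate up to logarithmic factors in $T$, and to our knowledge it was previously known only for oblivious arm sets. The proof rests on a general theorem that transfers the fixed-design confidence intervals of any affine estimator to adaptive data collection. The same theorem gives regret $\tilde O(H^{5/2}\sqrt{dT})$ in linear MDPs with horizon $H$, up to logarithmic factors in the numbers of states and actions, and the kernel-bandit rate in $T$ for kernel MDPs. For convex reward classes it gives an eluder-dimension bound with no covering number.

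## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) explores by maintaining several models, each trained on its own perturbed rewards. Lee and Oh (2024) proved that an ensemble of size $O(K\log T)$ attains regret $\tilde O(d^{3/2}\sqrt T)$ on a fixed set of $K$ arms. They pointed to changing arm sets and non-linear rewards as the next targets.

Their perturbations are inflated by $\sqrt d$, for a reason shared by Thompson sampling and optimistic algorithms. Under a fixed design, the error of the ridge estimator in a given direction is a few standard errors. Under an adaptive design it can be $\sqrt d$ standard errors (Lattimore, 2023).

The classical remedy is the layered elimination scheme of Auer (2002), which keeps the design of each estimator independent of its noise. It breaks down once future arm sets depend on past actions, as happens when a played arm becomes temporarily unavailable, when stock is consumed, or when actions move a state. A similar dependence arises in reinforcement learning, where the regression targets are built from earlier estimates.

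We give a remedy that tolerates this dependence. The models are arranged in a chain, and only the first is used to act. When two neighbors disagree significantly about an arm, both have their rewards perturbed toward agreement. Each correction leaks a few bits about the noise of the two models, but it removes more noise than those bits can account for. As a result, the corrections never reach the last model, which stays accurate and anchors all the others.

Our contributions are the following.

- We prove a $\tilde O(\sqrt{dT\log K})$ regret bound for linear bandits whose arm sets adapt to past actions (Theorem 1). The ensemble size is logarithmic in $T$ and independent of $d$ and $K$.
- We prove a general confidence theorem for adaptively collected data and adaptively chosen queries (Theorem 2). It applies to every affine estimator and does not involve the dimension of the model.
- We deduce a $\tilde O(\sqrt{d_E T\log K})$ regret bound for every convex reward class of eluder dimension $d_E$ (Corollary 1).
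- We extend the method to reinforcement learning (Theorem 3). For linear MDPs with polynomially many states and actions, the dependence on the dimension falls from $d$ to $\sqrt d$. For Matérn kernel MDPs, the exponent of $T$ equals that of the lower bound for kernel bandits.

### 1.1 Related Work

**Ensembles.** Janz et al. (2024) and Lee and Oh (2024) gave frequentist guarantees for linear ensemble sampling. Janz et al. (2026) obtained $\tilde O(d^{3/2}\sqrt T)$ with $O(d\log T)$ models. Hwang and Oh (2026) reduced the size further and proved $\tilde O(d\sqrt{T\log K})$ for oblivious finite arm sets. Gopalan (2026) attained $O(d\sqrt T)$ on a fixed arm set by randomized sampling around a frozen mean.

We build on three observations of Lee and Oh. A prediction at one arm depends on a single direction of the perturbation vector. Adaptivity can be handled by a union bound over compressed descriptions of the history. A model that has never been used has not influenced the history.

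**Finite arm sets.** For oblivious arm sets, the minimax regret is $\sqrt{dT\log K}$ up to logarithmic factors (Auer, 2002; Chu et al., 2011; Li et al., 2019). Valko et al. (2013) extended layered elimination to kernels. For arm sets that may depend on the whole history, the standard bounds are $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and $\tilde O(\sqrt{KdT})$ (Foster and Rakhlin, 2020). Jin (2026) gives nearly minimax bounds for that model, with a lower bound that carries a factor polynomial in the number of arms.

**Adaptive data analysis.** The reusable holdout (Dwork et al., 2015) and the Ladder (Blum and Hardt, 2015) check public answers against hidden data and charge only for failed checks. Private multiplicative weights (Hardt and Rothblum, 2010) corrects a public hypothesis after each failure. Neel and Roth (2018) use privacy to limit the bias of adaptively gathered data. We use the first two of these ideas, together with the $p$-norm potential of online learning (Gentile, 2003). The ingredient we have not seen before is the chain of mutually correcting holdouts, in which the corrections are bounded by their own description length.

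## 2 Preliminaries

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The $\ell_q$ norm is $\|\cdot\|_q$, and logarithms are natural unless marked otherwise. The notation $\tilde O$ hides logarithmic factors in $T$, $d$, $H$, $1/\delta$ and the norm bound $B$. All strategies and selections are taken to be measurable.

### 2.2 Problem Setting

In round $t\in[T]$, with $T\ge2$, the agent sees a non-empty set $\mathcal X_t\subset\mathbb R^d$ of at most $K$ arms. It selects $X_t\in\mathcal X_t$ and receives $Y_t=X_t^\top\theta^*+\eta_t$. Its regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta^*-X_t^\top\theta^*\Big).$$
Throughout, $\mathbb R^d$ may be replaced by a separable Hilbert space, which covers kernel bandits.

## 3 Self-Correcting Ensembles for Linear Bandits

**Algorithm 1: Linear Self-Correcting Ensemble**

*Input:* regularization $\lambda>0$, ensemble size $m$, threshold $\rho$. Set $\beta=\rho+1$.

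Initialize $V^j=\lambda I$ and $S^j=0$ for $j\in[m]$. Write $\theta^j=(V^j)^{-1}S^j$ and $\sigma^j(x)=\|x\|_{(V^j)^{-1}}$, always with the current values. For $t=1,\dots,T$:

1. For each $x\in\mathcal X_t$ in turn:
   - While some $j<m$ satisfies $|x^\top(\theta^j-\theta^{j+1})|>\beta\,(\sigma^j(x)+\sigma^{j+1}(x))$, take the smallest such $j$ and set
$$\epsilon=\frac{\rho\,\operatorname{sign}\big(x^\top(\theta^j-\theta^{j+1})\big)}{\sigma^j(x)+\sigma^{j+1}(x)},$$
$$S^j\leftarrow S^j-\epsilon\big(x-\lambda(V^j)^{-1}x\big),\qquad S^{j+1}\leftarrow S^{j+1}+\tfrac{\epsilon}{2}\big(x-\lambda(V^{j+1})^{-1}x\big).$$
   - Record the index $U_t(x)=x^\top\theta^1+2\beta\sum_{j=1}^m\sigma^j(x)$.
2. Pull $X_t\in\arg\max_{x\in\mathcal X_t}U_t(x)$ and observe $Y_t$.
3. Draw $j_t\sim\mathrm{Unif}[m]$. Update $V^{j_t}\leftarrow V^{j_t}+X_tX_t^\top$ and $S^{j_t}\leftarrow S^{j_t}+X_tY_t$.

Let $D^j$ be the set of rounds assigned to member $j$ so far. At all times, $\theta^j$ minimizes
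$$\lambda\|\theta\|_2^2+\sum_{i\in D^j}\big(X_i^\top\theta-(Y_i-u_i)\big)^2$$
for certain reward perturbations $u_i$. Each $u_i$ starts at zero. A correction at $x$ moves $(u_i)_{i\in D^j}$ along the vector $(X_i^\top(V^j)^{-1}x)_{i\in D^j}$, which is the reward part of the direction used in the optimism lemma of Lee and Oh. The perturbations need not be stored, since $(V^j,S^j)$ determines each member.

## 4 Regret Bound of the Linear Self-Correcting Ensemble

**Assumption 1 (Arms and parameter).** Every arm satisfies $\|x\|_2\le1$ and $|x^\top\theta^*|\le1$. The agent knows $B\ge1$ with $\|\theta^*\|_2\le B$.

**Assumption 2 (Reactive environment).** The environment has a private random seed. The set $\mathcal X_t$ is an arbitrary function of this seed, $\theta^*$ and $X_1,\dots,X_{t-1}$. Conditionally on the seed, the entire past and $X_t$, the noise $\eta_t$ has a centered 1-subGaussian law that is determined by the seed, $\theta^*$ and $X_1,\dots,X_t$.

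The environment may therefore know the algorithm and infer whatever it can from the agent's actions. It only cannot read the realized rewards directly. Bernoulli rewards are covered.

Define
$$\gamma_T=\sup_{\|x_1\|_2,\dots,\|x_T\|_2\le1}\log\det\Big(I+B^2\sum_{t=1}^Tx_tx_t^\top\Big).$$
In $\mathbb R^d$, we have $\gamma_T\le d\log(1+B^2T/d)$. Given $\delta\in(0,1]$, a query budget $Q$ and an exponent $q\ge2$, set
$$m=\Big\lceil\log_2\Big(2T+2\log\frac1\delta\Big)\Big\rceil,\qquad L=\log\frac{8(Q+2^m)}{\delta},\qquad \rho=\sqrt{24(q-1)L}.\tag{1}$$

**Theorem 1 (Regret bound for reactive arm sets).** *Under Assumptions 1 and 2, run Algorithm 1 with $\lambda=B^{-2}$ and the parameters (1) for $Q=KT$ and $q=2$. With probability at least $1-3\delta$,*
$$R(T)\le 8\beta m\Big(\sqrt{2m\gamma_TT}+\log\frac1\delta\Big).$$
*In particular, for $B=1$ and $\delta=1/T$, the regret in $\mathbb R^d$ is $O\big(\sqrt{dT\log(KT)}\,\log^2T\big)$.*

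**Discussion of Theorem 1.** Oblivious environments are reactive, so the lower bounds of Chu et al. (2011) and Li et al. (2019) apply. In their parameter ranges, Theorem 1 is optimal up to logarithmic factors in $T$. Adaptation to the agent's actions thus costs only logarithmic factors. In a Hilbert space the bound is $\tilde O(\sqrt{\gamma_TT\log K})$, compared with $\tilde O(\gamma_T\sqrt T)$ from self-normalized confidence sets.

*Table 1: Regret bounds for linear bandits, up to logarithmic factors.*

| Paper | Arm sets | Regret bound | Ensemble size |
|---|---|---|---|
| Lee and Oh (2024) | Fixed | $d^{3/2}\sqrt T$ | $K\log T$ |
| Janz et al. (2026) | Fixed | $d^{3/2}\sqrt T$ | $d\log T$ |
| Hwang and Oh (2026) | Oblivious | $d\sqrt{T\log K}$ | $d\log d+d\log\log T$ |
| Li et al. (2019) | Oblivious | $\sqrt{dT\log K}$ | – |
| Abbasi-Yadkori et al. (2011) | Arbitrary | $d\sqrt T$ | – |
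| Foster and Rakhlin (2020) | Arbitrary | $\sqrt{KdT}$ | – |
| **This work** | Reactive | $\sqrt{dT\log K}$ | $\log T$ |

**Remark 1 (Relation to ensemble sampling).** Algorithm 1 keeps the perturbed ridge models of ensemble sampling, but it splits the data, learns the perturbations and acts by an index. Theorem 1 makes no claim about ensemble sampling with i.i.d. perturbations.

**Remark 2 (Computation).** By Theorem 2 below, with high probability there are $O(T+\log(1/\delta))$ corrections in total. For $\delta\ge e^{-T}$, the amortized cost per round is $O(mKd^2)$.

Linearity of the rewards is not essential. Let $\mathcal F$ be a class of functions with values in $[-1,1]$. A point $x$ is *$\varepsilon$-independent* of $x_1,\dots,x_k$ if some $g\in\mathcal F-\mathcal F$ has $\sum_ig(x_i)^2\le\varepsilon^2$ and $g(x)>\varepsilon$. The eluder dimension $d_E$ (Russo and Van Roy, 2013) is the greatest length of a sequence in which, for some $\varepsilon\ge1/T$, every point is $\varepsilon$-independent of its predecessors.

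**Corollary 1 (Convex reward classes).** *Suppose the mean reward is a function $f^*$ in a known convex class $\mathcal F$, and Assumption 2 holds with $f^*$ in place of $\theta^*$. With $m$ and $\rho$ as in Theorem 1, there is an algorithm such that, with probability at least $1-3\delta$,*
$$R(T)\le4m\Big(4\rho\sqrt{m\,d_ET}+2m\,d_E+1+2\log\frac1\delta\Big).$$

The bound of Russo and Van Roy is $\tilde O(\sqrt{d_ET\log\mathcal N})$, where $\mathcal N$ is a covering number of $\mathcal F$. For convex classes, Corollary 1 replaces $\mathcal N$ by the number of arms per round. The proof is in Appendix C.

## 5 Analysis

### 5.1 General Confidence Bound for Adaptively Collected Data

We treat the agent and the environment together as an *analyst* who interacts with an ensemble of $m$ members. Observations are vectors in $\mathbb R^n$, and we fix one of two cases.

- **(a)** $n=1$ and $q=2$. A distribution is *admissible* if it is 1-subGaussian about its mean.
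- **(b)** $n\ge1$ and $q\ge2$. A distribution is *admissible* if it is supported on the unit $\ell_1$ ball.

Let $\psi(u)=\frac12\|u\|_q^2$. In case (a), $\nabla\psi(u)=u$. The analyst makes requests of two kinds, in any order.

**Sample requests (at most $T$).** The $t$-th request names a member $j_t$ and an admissible distribution $P_t$ with mean $M_t$. A fresh draw $O_t\sim P_t$ is given to member $j_t$. The index $t$ joins $D^{j_t}$, and the perturbation $u_t\in\mathbb R^n$ is set to zero.

**Queries (at most $Q$).** The analyst supplies a weight $w_i\in\mathbb R^n$ for each stored sample. For each member it supplies an offset $c^j$ and bounds $b^j,\sigma^j\ge0$. These must satisfy
$$\sum_{i\in D^j}\|w_i\|_q^2\le(\sigma^j)^2,\qquad\Big|c^j+\sum_{i\in D^j}w_i^\top M_i-y\Big|\le b^j\qquad\text{for all }j\in[m],\tag{2}$$
for a common target $y$ that the ensemble is not told. Member $j$ has the estimate and radius
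$$\hat y^j=c^j+\sum_{i\in D^j}w_i^\top\big(O_i-\nabla\psi(u_i)\big),\qquad r^j=b^j+\rho\,\sigma^j.$$
We say that *link* $j<m$ is *in conflict* if $|\hat y^j-\hat y^{j+1}|>r^j+r^{j+1}$. While some link is in conflict, the ensemble *corrects* the smallest such link:
$$\epsilon=\frac{\rho\,\operatorname{sign}(\hat y^j-\hat y^{j+1})}{(q-1)(\sigma^j+\sigma^{j+1})},\qquad u_i\leftarrow u_i+\epsilon w_i\ \ (i\in D^j),\qquad u_i\leftarrow u_i-\frac\epsilon2w_i\ \ (i\in D^{j+1}).\tag{3}$$
When no conflict remains, it answers $\hat y^1$.

Each request may be an arbitrary function of the analyst's own random seed, all previous answers and the samples of member 1.

**Theorem 2 (General confidence bound).** *Use the parameters (1). For every analyst, with probability at least $1-2\delta$, fewer than $2^{m-2}$ corrections occur in total, and every answer satisfies*
$$|\hat y^1-y|\le2\sum_{j=1}^m\big(b^j+\rho\,\sigma^j\big).$$

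**Discussion of Theorem 2.** If all requests were fixed in advance, the usual confidence radius of member $j$ would be $b^j+\sigma^j\sqrt{2\log(2Q/\delta)}$. Up to logarithmic factors and a factor $\sqrt q$, Theorem 2 guarantees the sum of these radii when both the design and the queries are adaptive. This does not contradict the lower bound of Lattimore (2023), in which the design reads all the raw responses.

To prove the theorem, call each search for a conflicting link an *inspection*. An inspection ends with a correction or with an answer. We stop the interaction after $J=Q+2^m$ inspections if it lasts that long.

Let $N_j$ be the number of corrections of link $j$ in the stopped interaction, with $N_m=0$. With $\xi_i=O_i-M_i$, define
$$F^j=\sum_{i\in D^j}\big(u_i^\top\xi_i-\psi(u_i)\big).$$
In case (a), $2F^j=\sum_{i\in D^j}\xi_i^2-\sum_{i\in D^j}(\xi_i-u_i)^2$ is the amount of noise removed from member $j$. The next two lemmas concern the final values of these quantities. They are proved in Appendices A and B.

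**Lemma 1 (Corrections remove noise).** *Surely,* $\ \sum_{j=1}^m2^jF^j\ge12L\sum_{j=1}^{m-1}2^jN_j$.

**Lemma 2 (Removing noise requires leaked information).** *With probability at least $1-2\delta$, all of the following hold:*

1. $F^1\le2^m$.
2. $F^j\le L\,(N_{j-1}+N_j+1)$ *for* $2\le j\le m$.
3. *If $N_{m-1}=0$, then $|\hat y^m-y|\le r^m$ for every query.*

**Proof of Theorem 2.** Work on the event of Lemma 2, and let $N=\sum_{j<m}2^jN_j$. Since $L\ge1$, the two lemmas give
$$12LN\le2^{m+1}+L\sum_{j=2}^m2^j(N_{j-1}+N_j+1)\le3LN+2^{m+2}L.$$
Hence $N\le\frac49\,2^m<2^{m-1}$.

The total number of corrections is at most $N/2<2^{m-2}$. There are at most $Q$ answers, so fewer than $J$ inspections occur and the interaction was never stopped.

Moreover, $2^{m-1}N_{m-1}\le N<2^{m-1}$ forces $N_{m-1}=0$. Thus $|\hat y^m-y|\le r^m$ for every query. No link is in conflict when an answer is given, so
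$$|\hat y^1-y|\le\sum_{j<m}(r^j+r^{j+1})+r^m\le2\sum_{j=1}^mr^j.\qquad\blacksquare$$

### 5.2 Proof of Regret Bound in Theorem 1

We first check that ridge regression gives valid queries.

**Lemma 3 (Ridge weights).** *Let $V=\lambda I+\sum_{i\in D}X_iX_i^\top$ and $\alpha_i=X_i^\top V^{-1}x$. For every $\theta$,*
$$\sum_{i\in D}\alpha_iX_i=x-\lambda V^{-1}x,\qquad\sum_{i\in D}\alpha_i^2\le\|x\|_{V^{-1}}^2,\qquad\Big|\sum_{i\in D}\alpha_iX_i^\top\theta-x^\top\theta\Big|\le\sqrt\lambda\,\|\theta\|_2\|x\|_{V^{-1}}.$$

**Proof.** The first sum equals $(V-\lambda I)V^{-1}x$, and the second equals $x^\top V^{-1}(V-\lambda I)V^{-1}x$. By the first identity, the last quantity is $\lambda|x^\top V^{-1}\theta|\le\lambda\|x\|_{V^{-1}}\|\theta\|_{V^{-1}}$. Finally, $\|\theta\|_{V^{-1}}\le\|\theta\|_2/\sqrt\lambda$. $\blacksquare$

**Proof of Theorem 1.** We use case (a) with $O_t=Y_t$. The processing of an arm $x$ is a query with target $y=x^\top\theta^*$ and
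$$w_i=X_i^\top(V^j)^{-1}x\ \ (i\in D^j),\qquad c^j=0,\qquad b^j=\sigma^j=\sigma^j(x).$$
Condition (2) follows from Lemma 3 and $\sqrt\lambda\|\theta^*\|_2\le1$. With $S^j=\sum_{i\in D^j}X_i(Y_i-u_i)$, we have $\hat y^j=x^\top\theta^j$ and $r^j=\beta\sigma^j(x)$. By the first identity of Lemma 3, correction (3) is exactly the update in Algorithm 1.

Let the analyst's seed consist of the environment's seed and $j_1,\dots,j_T$. By Assumption 2 and induction on $t$, the arm sets, Gram matrices, chosen arms and reward distributions are functions of this seed and the answers. Theorem 2 therefore applies. On its event, for all $t$ and $x\in\mathcal X_t$,
$$x^\top\theta^*\le U_t(x)\le x^\top\theta^*+4\beta\sum_j\sigma^j(x).$$
The regret in round $t$ is then at most
$$\min\Big\{2,\ 4\beta\sum_j\sigma^j(X_t)\Big\}\le4\beta\sum_j\min\{1,\sigma^j(X_t)\}=4\beta m\,\bar A_t.$$
Here $A_t=\min\{1,\sigma^{j_t}(X_t)\}$ is computed before the update in step 3, and $\bar A_t$ is its conditional expectation just before $j_t$ is drawn.

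Applying Lemma 5 to each member gives $\sum_tA_t^2\le2m\gamma_T$, so $\sum_tA_t\le\sqrt{2m\gamma_TT}$. By Lemma 6, with probability at least $1-\delta$, we have $\sum_t\bar A_t\le2\sum_tA_t+2\log(1/\delta)$. A union bound completes the proof. $\blacksquare$

## 6 Self-Correcting Ensembles and Reinforcement Learning

In value iteration the regression targets are adaptive as well as the design. Case (b) of Theorem 2 handles both.

Consider $T$ episodes of an MDP with horizon $H$, state space $\mathcal S$, action space $\mathcal A$ and random rewards $Y_h\in[0,1]$. The initial states $s_{t,1}$ are arbitrary but fixed in advance. If $\pi_t$ is the policy in episode $t$, the regret is $R(T)=\sum_t\big(v_1^*(s_{t,1})-v_1^{\pi_t}(s_{t,1})\big)$. Write
$$\mathcal T_hv(s,a)=\mathbb E[Y_h+v(s_{h+1})\mid s_h=s,\ a_h=a].$$

**Assumption 3 (Linear or kernel MDP).** The agent knows $B\ge1$ and a feature map $\phi$ with $\|\phi(s,a)\|_2\le1$. For every $h$ and every $v:\mathcal S\to[0,H]$, we have $\mathcal T_hv=\phi^\top\theta_{h,v}$ for some $\theta_{h,v}$ with $\|\theta_{h,v}\|_2\le BH$.

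The linear MDPs of Jin et al. (2020) satisfy this with $B=2\sqrt d$. In a reproducing kernel Hilbert space, it is the assumption of Yang et al. (2020).

**Assumption 4 (Grid).** There are known finite sets $\bar{\mathcal S}\subset\mathcal S$ and $\bar{\mathcal A}\subset\mathcal A$, with rounding maps $s\mapsto[s]\in\bar{\mathcal S}$ and $a\mapsto[a]\in\bar{\mathcal A}$ that fix their elements. For all $(s,a)$, we have $\|\phi(s,a)-\phi([s],[a])\|_2\le1/(BT)$.

For finite spaces, take the grids to be the spaces themselves. Let $n=|\bar{\mathcal S}|+1$, and let $\mathbf e_s$ be the standard basis vector of $s\in\bar{\mathcal S}$. We use the parameters (1) with $q=\max\{2,\log n\}$ and $Q=TH|\bar{\mathcal S}||\bar{\mathcal A}|$.

**Algorithm 2: Value Iteration with a Self-Correcting Ensemble**

Each stored sample $i$ has a step $h_i$ and a feature $\phi_i$. Write $V_h^j=B^{-2}I+\sum_{i\in D^j:\,h_i=h}\phi_i\phi_i^\top$ and $\ell_h^j(s,a)=\|\phi(s,a)\|_{(V_h^j)^{-1}}$. In each episode $t$:

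1. Set $v_{H+1}=0$. For $h=H,\dots,1$:
   - For each $(s,a)\in\bar{\mathcal S}\times\bar{\mathcal A}$, submit the query with $c^j=0$, $b^j=H\ell_h^j(s,a)$, $\sigma^j=6H\ell_h^j(s,a)$ and
$$w_i=2\cdot\mathbb 1\{h_i=h\}\;\phi_i^\top(V_h^j)^{-1}\phi(s,a)\;\big(1,(v_{h+1}(s'))_{s'\in\bar{\mathcal S}}\big)\qquad(i\in D^j).$$
   - Given its answer $\hat y$, let $f_h(s,a)$ be $\hat y+14\rho H\sum_j\ell_h^j(s,a)+H/T$, clipped to $[0,H]$.
   - For $s\in\mathcal S$, let $v_h(s)=\max_{a\in\bar{\mathcal A}}f_h([s],a)$, and let $\pi_{t,h}(s)$ be a maximizer.
2. Draw $(h_t,j_t)$ uniformly from $[H]\times[m]$ and run $\pi_t$.
3. Let $(s,a,Y,s')$ be the transition at step $h_t$. Set $\phi_t=\phi(s,a)$ and give $O_t=\frac12(Y,\mathbf e_{[s']})$ to member $j_t$. Discard the rest of the episode.

**Theorem 3 (Regret bound for linear and kernel MDPs).** *Under Assumptions 3 and 4, with probability at least $1-3\delta$, Algorithm 2 satisfies*
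$$R(T)\le56\rho mH^2\Big(\sqrt{2mH\gamma_TT}+\log\frac e\delta\Big)=\tilde O\Big(H^{5/2}\sqrt{\gamma_TT\,\log(2|\bar{\mathcal S}|)\,\log(2|\bar{\mathcal S}||\bar{\mathcal A}|)}\Big).$$

**Discussion of Theorem 3.** For linear MDPs, the best bound known to us is $\tilde O(d\sqrt{H^3T})$ (He et al., 2023; Agarwal et al., 2023). The matching lower-bound construction uses exponentially many actions (Zhou et al., 2021). When the numbers of states and actions are polynomial in $d$ and $T$, Theorem 3 gives $\tilde O(H^{5/2}\sqrt{dT})$. Up to logarithms this dependence on $d$ and $T$ is optimal, because $d$-armed bandits are a special case.

For kernel MDPs, the bound of Yang et al. (2020) is at least of order $\gamma_T\sqrt T$ and also involves a covering number of the value functions. It can be superlinear for Matérn kernels. Vakili and Olkhovskaya (2023) use domain partitioning under an additional condition on the eigenvalues, and Vakili (2024) posed order-optimal regret as an open problem.

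Take a Matérn kernel of smoothness $\nu>1/2$ on $\mathcal S\times\mathcal A=[0,1]^p$. Its feature map is Hölder continuous, so Assumption 4 holds with grids of size polynomial in $BT$. For fixed $B$, we have $\gamma_T=\tilde O(T^{p/(2\nu+p)})$ (Vakili et al., 2021). Theorem 3 then gives
$$R(T)=\tilde O\big(H^{5/2}\,T^{(\nu+p)/(2\nu+p)}\big).$$
This is the exponent in the lower bound for Matérn bandits (Scarlett et al., 2017).

The running time of Algorithm 2 is polynomial in the grid size, so for very large state spaces the guarantee is only statistical. We do not claim that the dependence on $H$ is optimal. The proof is in Appendix D.

## 7 Conclusion

A chain of $O(\log T)$ models that correct one another recovers fixed-design confidence widths, up to logarithmic factors, under adaptive data collection. This yields the minimax rate for linear bandits whose arm sets react to the agent. It also gives square-root dependence on the complexity of the model for convex reward classes, linear MDPs and kernel MDPs.

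Two questions remain open. The first is whether conflicts can be found without enumerating the arms or states. The second is whether the logarithmic dependence on the number of states in Theorem 3 is necessary.

# Appendix

## A Proof of Lemma 1

Every $F^j$ starts at zero. A new sample has $u_i=0$ and leaves $F^j$ unchanged. It therefore suffices to show that a correction of link $j$ increases $\sum_k2^kF^k$ by at least $2^j\cdot12L$.

For the current query, just before the correction, let
$$E^k=\sum_{i\in D^k}w_i^\top\big(\xi_i-\nabla\psi(u_i)\big).$$
By (2), $|\hat y^k-E^k-y|\le b^k$ for every $k$. Put $\sigma=\sigma^j+\sigma^{j+1}$. Since link $j$ is in conflict,
$$\operatorname{sign}(\hat y^j-\hat y^{j+1})\,(E^j-E^{j+1})\ge|\hat y^j-\hat y^{j+1}|-b^j-b^{j+1}>\rho\sigma.\tag{4}$$
In particular $\sigma>0$, because $\sigma=0$ would imply $E^j=E^{j+1}=0$.

By Lemma 4 and (2), the correction changes $F^j$ and $F^{j+1}$ by
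$$\Delta F^j\ge\epsilon E^j-\frac{q-1}2\epsilon^2(\sigma^j)^2,\qquad\Delta F^{j+1}\ge-\frac\epsilon2E^{j+1}-\frac{q-1}8\epsilon^2(\sigma^{j+1})^2.$$
Using (4) and $|\epsilon|=\rho/((q-1)\sigma)$, we obtain
$$\Delta F^j+2\Delta F^{j+1}\ge|\epsilon|\rho\sigma-\frac{q-1}2\epsilon^2\sigma^2=\frac{\rho^2}{2(q-1)}=12L.$$
No other $F^k$ changes. Multiplying by $2^j$ proves the lemma. $\blacksquare$

Together with inequality (6) below, this also shows that the correction loop always terminates.

## B Proof of Lemma 2

For a draw from an admissible distribution, the centered noise $\xi$ satisfies
$$\mathbb E\exp(u^\top\xi)\le\exp(\psi(u))\qquad\text{for every fixed }u.\tag{5}$$
In case (a) this is the definition. In case (b) it follows from Hoeffding's lemma, since $|u^\top O|\le\|u\|_\infty\le\|u\|_q$.

**Part 1.** Since $u^\top\xi\le\|u\|_q\|\xi\|_1$, at all times and for every $j$,
$$F^j\le\frac12\sum_i\|\xi_i\|_1^2,\tag{6}$$
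where the sum runs over all samples. In case (b), the right side is at most $2T\le2^m$.

In case (a), let $g$ be an independent standard normal variable. Conditionally on the past,
$$\mathbb Ee^{\xi_i^2/4}=\mathbb Ee^{g\xi_i/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Thus $\mathbb E\exp(\frac14\sum_i\xi_i^2)\le2^{T/2}$. By Markov's inequality, with probability at least $1-\delta$, the right side of (6) is at most $T\log2+2\log(1/\delta)\le2^m$.

**Replaying the interaction.** Realize the samples as $O_t=G(P_t,\omega_{t,j_t})$. Here the $\omega_{t,k}$, for $t\in[T]$ and $k\in[m]$, are i.i.d. uniform variables independent of the analyst's seed, and $G(P,\cdot)$ maps the uniform distribution to $P$. This does not change the law of the interaction.

Fix $j\in\{2,\dots,m\}$. Let $\mathcal G_j$ be the $\sigma$-algebra generated by the analyst's seed and all $\omega_{t,k}$ with $k\ne j$. The links *adjacent* to $j$ are $j-1$ and, if $j<m$, link $j$.

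A *transcript* $\tau$ is a set of triples consisting of an inspection number in $[J]$, an adjacent link and a sign, with distinct inspection numbers. There are at most $(4J)^k$ transcripts of size $k$.

For a fixed $\tau$, define the *$\tau$-replay* by running the same analyst with the same seeds for at most $J$ inspections, with each inspection modified as follows.

- If $\tau$ has a triple for this inspection, apply (3) with the link and sign in that triple. If the denominator in (3) is zero, leave the perturbations unchanged.
- Otherwise, examine only the links not adjacent to $j$. Correct the smallest one in conflict, or answer $\hat y^1$ if there is none.

The replay has two properties.

**(P1)** It never reads a sample of member $j$. The analyst and the answer $\hat y^1$ do not read these samples because $j\ge2$. The non-adjacent links do not involve member $j$. Once the link and sign are given, update (3) depends only on the query. Hence all requests, the sets $D^k$ and all perturbations $u_i$ in the replay are $\mathcal G_j$-measurable. Conditionally on $\mathcal G_j$, the replay's noises $(\xi_i)_{i\in D^j}$ are therefore independent, and each satisfies (5).

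**(P2)** Let $\tau_j^*$ record the corrections of the links adjacent to $j$ in the actual stopped interaction. It has size $N_{j-1}+N_j$. On the event $\{\tau_j^*=\tau\}$, the $\tau$-replay coincides with the actual interaction.

Property (P2) follows by induction over inspections. If the actual inspection corrects an adjacent link, the replay copies that correction. If it corrects a non-adjacent link, that link is also the smallest non-adjacent link in conflict. If it answers, no link is in conflict, so the replay gives the same answer.

**Part 2.** Let $F^j_\tau$ be the final value of $F^j$ in the $\tau$-replay. By (P1) and (5), $\mathbb E[\exp(F_\tau^j)\mid\mathcal G_j]\le1$. Since $4Je^{-L}=\delta/2\le1/2$, Markov's inequality and a union bound give
$$\mathbb P\big(\exists\tau:\ F^j_\tau>L(|\tau|+1)\big)\le\sum_{k\ge0}(4J)^ke^{-L(k+1)}\le2e^{-L}.$$
Outside this event, (P2) gives $F^j\le L(N_{j-1}+N_j+1)$.

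**Part 3.** Take $j=m$ and the empty transcript. In this replay, $u_i=0$ for all $i\in D^m$. By (P1), (2) and (5), for each query the sum $\sum_{i\in D^m}w_i^\top\xi_i$ is $\sigma^m$-subGaussian conditionally on $\mathcal G_m$. Hence, except with probability $2Qe^{-L}$, every query of the replay satisfies
$$\Big|\sum_{i\in D^m}w_i^\top\xi_i\Big|\le\sqrt{2L}\,\sigma^m\le\rho\,\sigma^m.$$
If $N_{m-1}=0$, then $\tau_m^*$ is empty, and by (P2) the actual interaction is this replay. Since $\nabla\psi(0)=0$, condition (2) gives $|\hat y^m-y|\le b^m+\rho\sigma^m$.

The total failure probability in Parts 2 and 3 is at most $2(m+Q)e^{-L}\le2Je^{-L}\le\delta$. Adding that of Part 1 proves the lemma. $\blacksquare$

## C Proof of Corollary 1

For a set $D$ of past rounds, write $g_D=(g(X_i))_{i\in D}$ and
$$W_D(x)=\sup\{g(x):\ g\in\mathcal F-\mathcal F,\ \|g_D\|_2\le2\rho\}\in[0,2].$$

**Affine estimators.** We use the duality behind the affine estimators of Donoho (1994). For $z\in\mathbb R^D$, let
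$$\varphi(z)=\sup\{g(x):\ g\in\mathcal F-\mathcal F,\ \|g_D-z\|_2\le2\rho\},$$
with $\sup\emptyset=-\infty$. This function is concave because $\mathcal F$ is convex. It is at most 2, and it is finite near the origin because $g=0$ is feasible there. It therefore has a supergradient $w$ at the origin, so $\varphi(z)\le W_D(x)+w^\top z$ for all $z$.

Given $g\in\mathcal F-\mathcal F$, take $z=g_D-2\rho w/\|w\|_2$, or $z=g_D$ if $w=0$. Then
$$g(x)\le\varphi(z)\le W_D(x)+w^\top g_D-2\rho\|w\|_2.$$
Thus the values $f(x)-w^\top f_D$, for $f\in\mathcal F$, lie in an interval of length $W_D(x)-2\rho\|w\|_2$. Let $c$ be its midpoint and $b$ its half-length, and let $\sigma=\|w\|_2$.

Doing this for each $D^j$ gives a query that satisfies (2) with target $f^*(x)$ and $b^j+\rho\sigma^j=W_{D^j}(x)/2$.

**Algorithm.** In each round, submit this query for every available arm. Pull an arm that maximizes the answer plus $\sum_jW_{D^j}(x)$, and give the reward to a uniformly random member.

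As in Section 5.2, Theorem 2 bounds the regret in round $t$ by $2\sum_jW_{D^j}(X_t)$. Let $W_t=W_{D^{j_t}}(X_t)$, computed before round $t$ is stored. Lemma 6 with $A_t=W_t/2$ gives, with overall probability at least $1-3\delta$,
$$R(T)\le4m\Big(\sum_tW_t+2\log\frac1\delta\Big).$$

**Sum of widths.** We follow the counting argument of Russo and Van Roy (2013). Fix a member and $\varepsilon\ge1/T$. Go through that member's rounds with $W_t>\varepsilon$, placing each $X_t$ in the first bucket of whose current contents it is $\varepsilon$-independent.

Such a round has a witness $g$ with $g(X_t)>\varepsilon$ whose squares sum to at most $4\rho^2$ over the member's earlier rounds. Each skipped bucket contributes more than $\varepsilon^2$ to this sum. Hence at most $4\rho^2/\varepsilon^2+1$ buckets are used, and each holds at most $d_E$ points.

Summing over members and integrating over $\varepsilon$,
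$$\sum_tW_t\le1+\int_{1/T}^2\min\Big\{T,\ m\,d_E\Big(\frac{4\rho^2}{\varepsilon^2}+1\Big)\Big\}\,d\varepsilon\le1+2m\,d_E+4\rho\sqrt{m\,d_ET}.\qquad\blacksquare$$

## D Proof of Theorem 3

**The protocol applies.** We have $\|O_t\|_1\le1$, so we are in case (b). The policy $\pi_t$ and all queries are functions of the answers and of the triples $(h_i,j_i,\phi_i)$.

The analyst uses its own seed to draw $(h_t,j_t)$ and to run $\pi_t$ up to the state-action pair at step $h_t$. It then names the conditional law of $O_t$ given that pair. The rest of the episode affects no later request and does not enter the definition of $R(T)$.

Consider the query at $(h,s,a)$, and let $\alpha_i=\mathbb 1\{h_i=h\}\,\phi_i^\top(V_h^j)^{-1}\phi(s,a)$ for $i\in D^j$. Since $n^{1/q}\le e$, we have $\|w_i\|_q\le2eH|\alpha_i|\le6H|\alpha_i|$. Since $v_{h+1}(s')=v_{h+1}([s'])$, we have $w_i^\top M_i=\alpha_i\,\phi_i^\top\theta_{h,v_{h+1}}$.

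Lemma 3 with $\lambda=B^{-2}$ now gives (2) with target $\mathcal T_hv_{h+1}(s,a)$. By Theorem 2 and $\rho\ge1$, with probability at least $1-2\delta$ all answers satisfy
$$|\hat y-\mathcal T_hv_{h+1}(s,a)|\le14\rho H\sum_j\ell_h^j(s,a).\tag{7}$$
We work on this event and fix an episode $t$.

**Optimism.** By Assumptions 3 and 4, rounding $(s,a)$ changes $\mathcal T_hv_{h+1}$ by at most $H/T$ and changes $\ell_h^j$ by at most $1/T$. Therefore (7) gives
$$f_h([s],[a])\ge\min\{H,\ \mathcal T_hv_{h+1}(s,a)\}\qquad\text{for all }(s,a).$$
Backward induction on $h$ yields $v_h\ge v_h^*$.

**Bellman error.** Let $a=\pi_{t,h}(s)$ and $\Delta_h(s)=v_h(s)-\mathcal T_hv_{h+1}(s,a)$. By (7) and the rounding bounds,
$$\Delta_h(s)\le28\rho H\sum_j\ell_h^j([s],a)+\frac{2H}T\le28\rho H\sum_j\ell_h^j(s,a)+\frac{30\rho mH}{T}.$$
Since also $\Delta_h(s)\le H$, we may replace each $\ell_h^j(s,a)$ on the right by $\min\{1,\ell_h^j(s,a)\}$.

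Let $A_t=\min\{1,\ell_{h_t}^{j_t}(s_{h_t},a_{h_t})\}$, computed before the new sample is stored. Let $\bar A_t$ be its conditional expectation at the start of episode $t$. The pair $(h_t,j_t)$ is uniform and independent of the trajectory. Telescoping along a trajectory of $\pi_t$ therefore gives
$$v_1^*(s_{t,1})-v_1^{\pi_t}(s_{t,1})\le v_1(s_{t,1})-v_1^{\pi_t}(s_{t,1})=\mathbb E_{\pi_t}\sum_{h=1}^H\Delta_h(s_h)\le28\rho mH^2\bar A_t+\frac{30\rho mH^2}T.$$

**Summation.** Applying Lemma 5 to each of the $mH$ matrices $V_h^j$ gives $\sum_tA_t\le\sqrt{2mH\gamma_TT}$. By Lemma 6, outside a further event of probability $\delta$,
$$R(T)\le56\rho mH^2\Big(\sqrt{2mH\gamma_TT}+\log\frac1\delta\Big)+30\rho mH^2.$$
This implies the stated bound. $\blacksquare$

## E Auxiliary Lemmas

**Lemma 4 (Smoothness).** *For $q\ge2$, the function $\psi(u)=\frac12\|u\|_q^2$ is continuously differentiable with $\nabla\psi(0)=0$, and*
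$$\psi(u+z)\le\psi(u)+\nabla\psi(u)^\top z+\frac{q-1}2\|z\|_q^2.$$

**Proof.** For $u\ne0$, the gradient has coordinates $\|u\|_q^{2-q}|u_k|^{q-1}\operatorname{sign}(u_k)$, which tend to zero as $u\to0$. Differentiating again, dropping a non-positive term and applying Hölder's inequality gives
$$z^\top\nabla^2\psi(u)z\le(q-1)\|u\|_q^{2-q}\sum_k|u_k|^{q-2}z_k^2\le(q-1)\|z\|_q^2.$$
Integrate twice along the segment from $u$ to $u+z$, which meets the origin at most once when $z\ne0$. $\blacksquare$

**Lemma 5 (Lemma 11 of Abbasi-Yadkori et al., 2011).** *If $V_t=\lambda I+\sum_{i\le t}x_ix_i^\top$ with $\lambda>0$, then*
$$\sum_{t=1}^T\min\{1,\|x_t\|_{V_{t-1}^{-1}}^2\}\le2\log\det\Big(I+\lambda^{-1}\sum_{t=1}^Tx_tx_t^\top\Big).$$

In a Hilbert space, the lemma is applied in the span of $x_1,\dots,x_T$.

**Lemma 6.** *Let $A_t\in[0,1]$ be adapted to a filtration $(\mathcal H_t)$, and let $\bar A_t=\mathbb E[A_t\mid\mathcal H_{t-1}]$. With probability at least $1-\delta$,*
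$$\sum_{t=1}^T\bar A_t\le2\sum_{t=1}^TA_t+2\log\frac1\delta.$$

**Proof.** Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\mathbb E[e^{-A_t}\mid\mathcal H_{t-1}]\le e^{-\bar A_t/2}$. Hence $\mathbb E\exp\big(\sum_t(\bar A_t/2-A_t)\big)\le1$, and Markov's inequality gives the claim. $\blacksquare$
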